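\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\ends}{ends}
\newcommand{\MLA}{\textsc{Minimum Linear Arrangement}}
\newcommand{\USC}{\textsc{Uniform Sparsest Cut}}
\newcommand{\MB}{\textsc{Minimum Bisection}}

\title{Limits of Convex Relaxations for Hierarchical Clustering:\\
Spreading Metrics versus Semidefinite Programs}
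\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta's cost function for hierarchical clustering has a spreading metric LP with integrality gap $O(\log n)$ and an SDP, due to Charikar and Chatziafratis, with gap $O(\sqrt{\log n})$. We prove unconditionally that the difference cannot be removed by writing a better LP. Every linear relaxation of polynomial size, in any number of auxiliary variables, has gap $\Omega(\log n)$. The same holds for second-order cone programs, for SDPs with bounded blocks, and for every relaxation made of polynomially many convex constraints of bounded dimension.

More generally, a relaxation with $R$ convex constraints of dimension $b$ can reach gap $O(\sqrt{\log n})$ only if $b\log R\ge 2^{\Omega(\sqrt{\log n}/\log^* n)}$. In the other direction, we give an LP of size $\exp(n^{\delta})$ with gap $O_\delta(\sqrt{\log n})$ for each $\delta>0$. The lower bounds extend to \MLA, \USC\ and \MB. They rest on a lifting theorem for problems in which every vertex counts towards the cluster sizes, and on two new constructions of Sherali--Adams solutions.
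\end{abstract}

\section{Introduction}

A hierarchical clustering (HC) of $n$ data points is a rooted tree $T$ whose leaves are the points. Each internal node stands for the cluster of leaves below it. Given similarities $w_{ij}\ge0$, Dasgupta~\cite{Das} proposed to choose the tree that minimizes
\begin{equation}\label{eq:cost}
\cost_w(T)=\sum_{ij}w_{ij}\,|\mathbf{leaves}(T[i\vee j])|,
\end{equation}
where $T[i\vee j]$ is the subtree rooted at the lowest common ancestor of $i$ and $j$. In the generalized cost function, an increasing function $f$ is applied to the number of leaves.

A convex relaxation of this problem supplies both an algorithm and a certificate that no tree is much better than the one found. Charikar and Chatziafratis~\cite{CC} studied two of them. One is a spreading metric LP, which loses a factor $O(\log n)$. The other is an SDP with one $n\times n$ matrix for each level of the hierarchy, which loses $O(\sqrt{\log n})$. Large semidefinite blocks are expensive, so one would like to know whether they are needed. Could extra variables, cleverly chosen inequalities, or many small semidefinite blocks do the same job?

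We answer this in a model that covers all of these options.

\begin{definition}\label{def:relax}
A \emph{relaxation of HC with $R$ constraints of width $b$} consists of the following data, which depend only on $n$.
\begin{enumerate}\itemsep0pt
\item A feasible region $\{z\in\mathcal A: A_iz\in C_i \text{ for } i=1,\dots,R\}$. Here $\mathcal A$ is an affine space of any finite dimension, $A_i:\mathcal A\to\mathbb R^b$ is affine, and $C_i\subseteq\mathbb R^b$ is any convex set.
\item A feasible point $z^T$ for each tree $T$.
\item An affine function $\phi_w$ for each instance $w$, with $\phi_w(z^T)=\cost_w(T)$ for all $T$.
\end{enumerate}
Its \emph{value} on $w$ is the infimum of $\phi_w$ over the feasible region. Its \emph{gap} is the least $\alpha\in[1,\infty]$ for which the value is always at least $OPT(w)/\alpha$.
\end{definition}

Width $1$ is the usual notion of a linear extended formulation. Second-order cone programs and geometric programs can be written with width $3$, and an SDP with $s\times s$ blocks has width at most $s^2$. The relaxation does not have to be symmetric or efficiently constructible. The same definition applies to other problems, with orderings or cuts in place of trees.

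\subsection{Related Work}

Dasgupta~\cite{Das} gave an $O(\log^{3/2}n)$ approximation for~\eqref{eq:cost}. Roy and Pokutta~\cite{RP} obtained $O(\log n)$ from an LP, as did~\cite{CC}, and the ratio $O(\sqrt{\log n})$ is from~\cite{CC}; see also~\cite{CKMM}. Roy and Pokutta also ruled out constant factors for relaxations of polynomial size. The picture for \USC\ is parallel, with $O(\log n)$ for the LP of Leighton and Rao~\cite{LR} and $O(\sqrt{\log n})$ for the SDP of Arora, Rao and Vazirani~\cite{ARV}. Two recent preprints show that the latter analysis is nearly tight and that every constant factor is NP-hard~\cite{OAI}. These results do not decide whether a small LP can match the SDP.

Lower bounds against all LPs go back to Yannakakis~\cite{Yan}. For constraint satisfaction problems, Chan, Lee, Raghavendra and Steurer~\cite{CLRS} and Kothari, Meka and Raghavendra~\cite{KMR} lift Sherali--Adams gaps to arbitrary LPs. Braun, Pokutta and Roy~\cite{BPR} derived constant-factor lower bounds for cut problems with non-uniform demands. The lifts in~\cite{CLRS,KMR} hide a small instance among many unused variables, and this does not work for HC. Unused points inflate the clusters of a tree that does not know which points are used, while the optimal tree sets them aside for free.

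The closest earlier Sherali--Adams gaps are those of Charikar, Makarychev and Makarychev~\cite{CMM}. For sparsest cut after $r$ rounds they have order $\log n/(r+\log\log n)$ and $\sqrt{\log n/(\log r+\log\log n)}$. We remove the $\log\log n$ from the first bound. We remove the square root from the second, at the price of a factor $\log^*n$. On the algorithmic side, O'Donnell and Schramm~\cite{OS} and Hopkins, Schramm and Trevisan~\cite{HST} showed that LPs of subexponential size can imitate spectral arguments. Our upper bound combines their idea with expander flows.

\subsection{Our results and structure of the paper}

\begin{theorem}\label{thm:main}
Every relaxation of HC on $n$ points with $R\ge n$ constraints of width $b$ has gap
\[
\Omega\left(\max\left\{\frac{\log^2 n}{b\log R},\ \frac{\log n}{\log(b\log R)\cdot\log^* n}\right\}\right).
\]
This holds already on unweighted graphs of maximum degree $3$.
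\end{theorem}

For polynomial $R$ and constant $b$ the gap is $\Omega(\log n)$, and this is tight. Indeed, the LP of~\cite[Appendix C]{CC} can be written with a distance variable for every pair of points. Its spreading constraints bound from below the sum of the $j$ smallest distances to a point, and each such bound has a description of size $O(n)$ by LP duality. So \emph{the spreading metric LP is optimal, up to a constant factor, among all polynomial-size relaxations of bounded width}.

By the second bound, an LP that matches the SDP of~\cite{CC} needs
$\exp\big(2^{\Omega(\sqrt{\log n}/\log^*n)}\big)$ inequalities. An SDP of quasi-polynomial size that matches it needs a block of dimension $2^{\Omega(\sqrt{\log n}/\log^*n)}$.

\begin{theorem}\label{thm:others}
For infinitely many $n$, the bound of Theorem~\ref{thm:main} also holds for \MLA, \USC, \MB, and the generalized cost with $f(x)=x^p$ for any fixed $p>0$.
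\end{theorem}

Thus the LPs of Rao and Richa~\cite{RR} for linear arrangement and of Leighton and Rao are optimal in the same sense. Our last result shows that LPs do catch up before reaching exponential size.

\begin{theorem}\label{thm:upper}
For $\log^2n\le r\le n$, HC has a linear relaxation with $n^{O(r)}$ inequalities and gap $O(\log^{3/2}n/\log r)$.
\end{theorem}

Section~\ref{sec:instances} describes the hard instances and proves Theorems~\ref{thm:main} and~\ref{thm:others} from two ingredients. The first is the lifting theorem of Section~\ref{sec:lift}. The second is the pair of Sherali--Adams solutions of Section~\ref{sec:local}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:conclusion} lists what remains open. The results that we quote are in Appendix~\ref{app:prelim}, and two routine proofs are in Appendix~\ref{app:omitted}.

The main idea of the lift is to hide the instance by renaming its vertices, so that no point is unused. Renaming hides much less than the usual gadgets do. It is enough here because almost all moments of our Sherali--Adams solutions are \emph{exactly} zero.

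\section{The Hard Instances}\label{sec:instances}

Throughout, $m$ is a large even integer and logarithms are binary. We fix a sufficiently small constant $c_0\le1/200$ and set
\[
\ell=\lfloor c_0\log m\rfloor,\qquad \eta=\frac1{6\ell},\qquad \Gamma=\F_2^k,\qquad q=2^k\le(\log m)^{O(1)},\qquad n=mq.
\]
The degree parameter $r$ satisfies $2\le r\le m^{0.01}$ until Section~\ref{sec:upper}.

\subsection{A locally sparse expander and its renamings}

Let $G=(V,E)$ be a graph with labels $\tau:E\to\Gamma$. Its \emph{lift} has vertex set $V\times\Gamma$ and joins $(u,g)$ to $(v,g+\tau_{uv})$ for all $uv\in E$ and $g\in\Gamma$.

\begin{lemma}\label{lem:graph}
There are a cubic graph $G$ on $m$ vertices, labels $\tau$, and a spanning subgraph $G'$ missing at most $\sqrt m$ edges of $G$, such that:
\begin{enumerate}\itemsep0pt
\item[(a)] In the lift, at least $c_1|S|$ edges leave each set $S$ with $|S|\le n/2$. Here $c_1>0$ is absolute.
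\item[(b)] Each subgraph of $G'$ with $v$ vertices, $1\le v\le m^{1/4}$, has at most $(1+\eta/2)(v-1)$ edges. In particular $G'$ has girth greater than $12\ell$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:omitted}.\end{proof}

Our data points are the pairs $(j,g)\in[m]\times\Gamma$.

\emph{Instances.} Let $y=(\pi,\beta)$, where $\pi:[m]\to V$ is a bijection and $\beta\in\Gamma^m$. The instance $w_y$ is the lift, with the point $(j,g)$ playing the role of the vertex $(\pi(j),g+\beta_j)$.

\emph{Trees.} For $x\in\Gamma^m$, give the point $(j,g)$ the $k$-bit address $g+x_j$. The tree $T_x$ splits the points by the first bit of their address, then by the second bit, and so on. After the last bit it splits each cluster into singletons. A cluster at depth $i\le k$ has exactly $n/2^i$ points.

Define $Y=Y(x,y)\in\Gamma^V$ by $Y_{\pi(j)}=x_j+\beta_j$. The vertex $(v,g)$ of the lift has address $g+Y_v$. So the addresses at the two ends of each of the $q$ edges above $uv$ differ by $Y_u+Y_v+\tau_{uv}$. Let $i(g)$ be the number of leading zeros of $g\in\Gamma$. Then
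\begin{equation}\label{eq:costY}
\cost_{w_y}(T_x)=qn\sum_{uv\in E}2^{-i(Y_u+Y_v+\tau_{uv})}.
\end{equation}

\subsection{The two ingredients}

A \emph{pseudo-distribution of degree $r$} is a Sherali--Adams solution. It gives, for each $A\subseteq V$ with $|A|\le r$, a distribution over labelings of $A$, and these distributions are consistent under restriction. We write $\pE$ for the resulting expectation on sums of functions of at most $r$ labels each.

For binary labels let $\chi_U(Y)=(-1)^{\sum_{u\in U}Y_u}$. A nonempty set $S\subseteq V\setminus K$ is \emph{linked} to $K$ if $\pE\chi_U\ne0$ for some $U$ with $|U|\le r$ and $U\setminus K=S$. The pseudo-distribution is \emph{sparse} if, whenever $|K|\le2r$ and $s\ge1$, at most $m^{2s/3}$ sets of size $s$ are linked to $K$.

\begin{theorem}[Local distributions]\label{thm:local}
For any $\sigma:E(G')\to\F_2$ there is a sparse pseudo-distribution of degree $r$ over binary labelings under which each edge $uv$ of $G'$ violates $Y_u+Y_v=\sigma_{uv}$ with probability at most
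\[
\epsilon=C\cdot\frac{\min\{r,\ \log(r\log m)\cdot\log^*m\}}{\log m},
\]
where $C$ is an absolute constant.
\end{theorem}

Apply this to each of the $k$ bits of $\tau$ and take the independent product. This gives a pseudo-distribution $\pE$ over labelings in $\Gamma^V$. For $\gamma\in\Gamma^V$ let $\chi_\gamma$ be the corresponding character, and let $|\gamma|$ be the size of $\supp\gamma=\{v:\gamma_v\neq0\}$. For a matrix $M$ with rows $x$ and columns $y$, define
\[
D=\sum_{|\gamma|\le r}\pE[\chi_\gamma]\,\chi_\gamma,\qquad
\Lambda(M)=\E_{x,y}\big[M(x,y)\,D(Y(x,y))\big],
\]
with $x$ and $y$ uniform. For fixed $y$, the labeling $Y$ is uniform. Hence
\begin{equation}\label{eq:lambda}
\Lambda(M)=\E_y\,\pE\,g_y\quad\text{if $M(x,y)=g_y(Y)$ and each $g_y$ is a sum of functions of two labels.}
\end{equation}

\begin{theorem}[Lifting]\label{thm:lift}
If $M$ has entries in $[0,1]$ and rank at most $b$, then for every $0<\delta\le1$,
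\[
\Lambda(M)\ge-b\delta-2(3/\delta)^b\,m^{-r/50}.
\]
\end{theorem}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=\Theta(\log m)$. We may assume that the number of points has the form $mq$. Otherwise we add $O(q)$ isolated points and attach them to a new root above $T_x$, which changes neither the costs nor the optimum. Let $r=\lceil C'b\log R/\log m\rceil$ for a large constant $C'$. If $r>m^{0.01}$, the claimed bound is $O(1)$ and there is nothing to prove.

In any tree, the maximal clusters of size at most $n/2$ partition the points. By Lemma~\ref{lem:graph}(a), at least $c_1n/2$ edges join different parts, and each pays more than $n/2$. So $OPT(w_y)\ge c_1n^2/4$ for all $y$.

Let $F(Y)\in[0,1]$ be the cost~\eqref{eq:costY} divided by $2n^2$. An edge of $G'$ contributes at most $1/q+\sum_{i\ge0}2^{-i}\epsilon$ to the pseudo-expectation of the sum in~\eqref{eq:costY}. Each other edge contributes at most $1$. Therefore $\pE F\le s/2$, where $s=2/q+4\epsilon$.

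Let $B$ be the set of $y$ for which the relaxation has value at least $2n^2s$ on $w_y$. Replace each $C_i$ by the polytope spanned by the points $A_iz^T$. This can only raise the value. For $y\in B$, Farkas' lemma gives an identity on $\mathcal A$,
\[
\frac{\phi_{w_y}(z)}{2n^2}-s=\lambda_y+\sum_{i=1}^R h_{i,y}(A_iz),
\]
where $\lambda_y\ge0$ and $h_{i,y}$ is an affine function that is nonnegative on the $i$-th polytope. Substitute $z=z^{T_x}$. The matrix $(F(Y)-s)\one_B(y)$ becomes a sum of $R+1$ nonnegative matrices of rank at most $b+1$. Their entries are at most $1$, because their sum is.

Apply Theorem~\ref{thm:lift} to each of them with $\delta^{-1}=m(b+1)(R+1)$. Since $b\le r\le m\le R$, we have $(R+1)(3/\delta)^{b+1}\le R^{O(b)}$. For large $C'$ we get, using~\eqref{eq:lambda},
\[
-\frac2m\le\Lambda\big((F-s)\one_B\big)=\Pr[B]\,(\pE F-s)\le-\Pr[B]\,\frac s2 .
\]
So $\Pr[B]\le2q/m$. On all other instances the ratio of the optimum to the value is $\Omega(1/s)=\Omega(1/\epsilon)$. Substituting the value of $r$ gives the theorem.
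\end{proof}

The proof shows slightly more: the relaxation fails on all but a $2q/m$ fraction of the instances $w_y$.

\begin{proof}[Proof of Theorem~\ref{thm:others}]
The same argument applies once we have suitable solutions indexed by $x$. For fixed $y$, their cost must be a sum of functions of two labels. After scaling, it must lie in $[0,1]$ and have pseudo-expectation $O(\epsilon)$, while the optimum is $\Omega(1)$.

For $f(x)=x^p$, use $T_x$ with $q^p=\Theta(\log m)$. An edge above $G'$ pays $O_p(\epsilon)n^p$ in pseudo-expectation, and the optimum is $\Omega_p(n^{1+p})$ as before.

For \MLA, order the points lexicographically by address, breaking ties by $j$. For fixed $y$, the length of an edge above $uv$ depends only on $Y_u$ and $Y_v$. It is at most what the edge pays in $T_x$. Any ordering costs at least $\sum_ic_1\min(i,n-i)=\Omega(n^2)$.

For the two cut problems, split by the first bit of the address. This is an exact bisection, and it cuts $O(\epsilon n)$ edges in pseudo-expectation. Lemma~\ref{lem:graph}(a) bounds both optima.
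\end{proof}

\section{Lifting without Unused Points}\label{sec:lift}

We first treat indicators of rectangles. We partition the columns as in G\"o\"os et al.~\cite{GLMWZ,GPW}. For the rows we use hypercontractivity, as in the hidden matching bound of Gavinsky et al.~\cite{GKKRW}.

We start with four facts. Write $d(\gamma)$ for the Fourier coefficients of $D$.

\emph{First}, $|D|\le(mq)^r\le m^{2r}$ everywhere, because $|d(\gamma)|\le1$.

\emph{Second}, let $M(x,y)=f(x)g(y)$ and write $g_\pi=g(\pi,\cdot)$. By Cauchy--Schwarz and Parseval,
\begin{equation}\label{eq:cs}
|\Lambda(M)|=\Big|\E_\pi\sum_{\gamma\in\Gamma^m}d(\gamma\circ\pi^{-1})\,\hat f(\gamma)\,\hat g_\pi(\gamma)\Big|\le\|f\|_2\|g\|_2 .
\end{equation}

\emph{Third}, sparsity survives the $k$-fold product. Now call a nonempty $S$ linked to $K$ if $S=\supp\gamma\setminus K$ for some $\gamma$ with $d(\gamma)\ne0$. If $|K|\le r$, then
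\begin{equation}\label{eq:linked}
\text{at most } k^sm^{2s/3}\le m^{0.7s}\text{ sets of size $s$ are linked to $K$.}
\end{equation}
To see this, let $U_i$ be the support of the $i$-th bit of $\gamma$, and let $S_i=U_i\setminus(K\cup S_1\cup\dots\cup S_{i-1})$. Each $S_i$ is empty or is linked to $K\cup S_1\cup\dots\cup S_{i-1}$ in the $i$-th factor. There are at most $k^s$ choices for the sizes of the $S_i$.

\emph{Fourth}, call a subset of $\Gamma^m$ \emph{thin} if its measure is below $m^{-5r}$. Let $p=5r\ln m$ and $W=e^2pq$. If $Z$ is not thin and $j\geq 1$, then
\begin{equation}\label{eq:level}
\sum_{|\gamma|=j}\big(\E_{z\in Z}\chi_\gamma(z)\big)^2\le W^j .
\end{equation}
Indeed, let $h=\sum_{|\gamma|=j}(\E_Z\chi_\gamma)\chi_\gamma$. H\"older's inequality and hypercontractivity (Appendix~\ref{app:prelim}) give $\|h\|_2^2=\E_Zh\le e\|h\|_p\le e(pq)^{j/2}\|h\|_2$.

\begin{claim}\label{claim:rect}
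$\Lambda(\one_{A\times B})\ge-2m^{-r/50}$ for every set $A$ of rows and every set $B$ of columns.
\end{claim}

\begin{proof}
\emph{Partitioning the columns.} View $y$ as a string with letters $y_j=(\pi(j),\beta_j)$. Repeat the following step while the remaining part of $B$ has measure at least $m^{-r/25}$. Choose an inclusion-maximal $I\subseteq[m]$, possibly empty, such that some value of $y_I$ has probability at least $m^{-0.9|I|}$ in the remaining part. Remove the set $B'$ of remaining columns that have this value.

By maximality, for every nonempty $J$ disjoint from $I$, each value of $y_J$ has probability at most $m^{-0.9|J|}$ in $B'$. Under the uniform measure, a value of $y_I$ has probability at most $(m-|I|)!/m!\le(e/m)^{|I|}$. So
\[
m^{-r/25-0.9|I|}\le\Pr[B']\le(e/m)^{|I|},
\]
which gives $|I|\le r/2$ and $\Pr[B']\ge m^{-r/2}$. By~\eqref{eq:cs}, the columns left at the end contribute at least $-m^{-r/50}$.

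\emph{Discarding thin sets.} Fix one part $B'$ and its set $I$. Split $A$ into at most $q^{r}$ classes according to $x_I$, and discard the thin classes. Discard from $B'$ all $\pi$ whose fiber $\{\beta:(\pi,\beta)\in B'\}$ is thin, and call the rest $B''$. The discarded entries have measure at most $2m^{-4r}\Pr[B']$, so they contribute at least $-2m^{-2r}\Pr[B']$. Also $\Pr[B'']\ge\Pr[B']/2$.

\emph{One remaining rectangle.} Let $A'$ be a remaining class. On $A'\times B''$, the set $K=\pi(I)$ and the labels $Y_K=\kappa$ are fixed. Substitute $\kappa$ into $D$, and let $d'(\gamma)$ be the Fourier coefficients of the resulting function of $Y_{V\setminus K}$. If $|\gamma|\le r/2$, the truncation at degree $r$ has no effect, and
\[
d'(\gamma)=q^{|K|}\,\pE\big[\chi_\gamma\cdot\one\{Y_K=\kappa\}\big].
\]
Hence $|d'(\gamma)|\le d'(0)$ for these $\gamma$. For all $\gamma$ we have $|d'(\gamma)|\le q^{r/2}$. For $\gamma\ne0$ we have $d'(\gamma)=0$ unless $\supp\gamma$ is linked to $K$.

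Let $f(\gamma)$ be the mean of $\chi_\gamma$ on $A'$, and let $g_\pi(\gamma)$ be its mean on the fiber of $\pi$. Then
\[
\E[D(Y)\mid A'\times B'']=\E_\pi\sum_{\gamma:\ \supp\gamma\cap I=\emptyset}d'(\gamma\circ\pi^{-1})\,f(\gamma)\,g_\pi(\gamma),
\]
where $\pi$ comes from a uniform element of $B''$. Let $J$ be disjoint from $I$, with $1\le|J|=j\le r$. By~\eqref{eq:linked}, the probability that $\pi(J)$ is linked to $K$ is at most
\[
m^{0.7j}\cdot j!\cdot q^j\cdot2m^{-0.9j}\le(2rq\,m^{-0.2})^j.
\]
Cauchy--Schwarz and~\eqref{eq:level} now give
\[
\E_\pi\sum_{|\gamma|=j}\one\{\pi(\supp\gamma)\text{ is linked to }K\}\,|f(\gamma)g_\pi(\gamma)|\le W^j(2rq\,m^{-0.2})^{j/2}\le m^{-j/20}.
\]
Sum separately over $j\le r/2$ and $j>r/2$. This yields
\[
\E[D(Y)\mid A'\times B'']\ge d'(0)(1-2m^{-1/20})-2q^{r/2}m^{-r/40}\ge-2q^{r/2}m^{-r/40}.
\]

The rectangles $A'\times B''$ are disjoint. Adding all contributions, we get
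$\Lambda(\one_{A\times B})\ge-m^{-r/50}-2m^{-2r}-2q^{r/2}m^{-r/40}\ge-2m^{-r/50}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We may assume that the rank is exactly $b$. Choose rows $g_1,\dots,g_b$ of $M$ that span a parallelepiped of maximum volume. By Cramer's rule, $M(x,y)=\sum_if_i(x)g_i(y)$ with $|f_i|\le1$. Divide $[-1,1]^b$ into at most $(3/\delta)^b$ boxes of side at most $\delta$, and group the rows by the box containing $(f_i(x))_i$.

Let $M'$ be obtained by replacing each row with a fixed row of its group. By~\eqref{eq:cs}, $|\Lambda(M-M')|\le b\delta$. On each group, $M'$ is a $[0,1]$-valued function of $y$ alone, so it is an average of indicators of rectangles. Apply Claim~\ref{claim:rect} to each group.
\end{proof}

\section{Constructing the Local Distributions}\label{sec:local}

We prove Theorem~\ref{thm:local} with one construction for each term of the minimum. Subgraphs, paths and distances in this section refer to $G'$.

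On a tree one could violate each edge independently with probability $\epsilon$. Correlations would then decay with distance, but they would never reach zero. In both constructions the task is to cut them off exactly while keeping all probabilities nonnegative.

\subsection{Error $O(r/\log m)$}

For nonempty $B\subseteq V$, let $\st(B)$ be the least number of edges in a connected subgraph that contains $B$. When $\st(B)<\ell$, this subgraph is a unique tree, by the girth bound. Define
\[
\varphi(z)=\max(0,1-z/\ell)^{2r},\qquad
\nu_A(B)=\sum_{B\subseteq B'\subseteq A}(-1)^{|B'\setminus B|}\varphi(\st(B'))\quad\text{for }\emptyset\ne B\subseteq A .
\]

\begin{claim}
If $|A|\le r$, then $\nu_A(B)\ge0$.
\end{claim}
\begin{proof}
Fix $u\in B$. The shortest paths from $u$ to the vertices of $A$ within distance $\ell$ form a tree rooted at $u$. Group its edges according to which vertices of $A$ lie below them. These vertex sets form a laminar family, so there are at most $2r$ groups. For a set $Z$ of groups, let $e(Z)$ be its number of edges, and put
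\[
p(Z)=\sum_{Z'\supseteq Z}(-1)^{|Z'\setminus Z|}\varphi(e(Z')).
\]
This is an iterated difference of $\varphi$ of some order $j\le2r$. It is therefore an integral of $(-1)^j\varphi^{(j)}\ge0$. Also $\sum_{Z\supseteq Z_0}p(Z)=\varphi(e(Z_0))$, so $p$ is a probability distribution.

Keep the edges of a random $Z\sim p$, and let $X$ be the set of vertices of $A$ that remain connected to $u$. Then $\Pr[X\supseteq B']=\varphi(\st(B'))$ whenever $u\in B'\subseteq A$. By M\"obius inversion, $\nu_A(B)=\Pr[X=B]$.
\end{proof}

We label $A$ by correlated sampling, in the style of Kleinberg and Tardos~\cite{KT}. Give each $B$ an independent exponential clock of rate $\nu_A(B)$. We have $\sum_{B'\supseteq B}\nu_A(B')=\varphi(\st(B))$, so a set of positive rate has $\st(B)<\ell$. For each such set, choose uniformly one of the two labelings of its tree that violate no edge. Each vertex takes its label from the first set containing it whose clock rings.

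\emph{Consistency.} Let $A'\subseteq A$. The sets $B$ with $B\cap A'=B'\ne\emptyset$ have total rate $\nu_{A'}(B')$. The tree of $B'$ lies inside the tree of each of them. So the process on $A$ restricts to the process on $A'$.

\emph{Error.} An edge can be violated only if the first set that meets it contains just one endpoint. This has probability at most $2(1-\varphi(1))\le4r/\ell$.

\emph{Sparsity.} A vertex of $U$ at distance at least $\ell$ from the rest of $U$ gets an independent uniform label. So if $\pE\chi_U\ne0$, every vertex of $U$ is within distance $\ell$ of another one. We can then list $S=U\setminus K$ as follows. First name at most $s/2$ arbitrary vertices. Then name each other vertex within distance $\ell$ of $K$ or of a vertex already listed. There are at most $(s+1)m^{s/2}(3r4^\ell)^s\le m^{2s/3}$ such lists.

\subsection{Error $O(\log(r\log m)\log^*m/\log m)$}

Here we start from the Ising model on a small subgraph $H$. Its moments are sums over edge sets $J$ with a prescribed set $\partial J$ of odd-degree vertices. We add signed corrections that cancel every $J$ running through a long unbranched path. Each correction can be large at two edges, so the corrections must be spaced far apart along every path. Deterministic symmetry breaking~\cite{CV} provides such a spacing.

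\begin{lemma}\label{lem:mark}
There are integers $L=\Omega(\log m/\log^*m)$ and $\omega$, with $2L\le\omega\le\ell/10$, and a rule that marks some sequences $(v_{-\omega},\dots,v_\omega)$ of distinct vertices, with the following property. In any longer sequence of distinct vertices, the centers of marked windows are at least $L$ apart, and any $2L$ consecutive windows include a marked one.
\end{lemma}
\begin{proof} See Appendix~\ref{app:omitted}.\end{proof}

A \emph{probe} of $H$ is a directed path $(v_{-\omega},\dots,v_\omega)$ in $H$ that is marked. Its \emph{ends} are its first and last edge. Its \emph{core} consists of the $L$ edges from $v_0$ to $v_L$. A set $\mathcal Q$ of probes is \emph{compatible} if no two of their cores use the same edge in the same direction. We write $\ends(\mathcal Q)$ and $\core(\mathcal Q)$ for the unions of the ends and of the cores, as sets of undirected edges. Put
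\[
N=(24\ell r)^2,\qquad \mu=\frac4L\ln(6NL^2),\qquad \rho=1-\mu .
\]
We will obtain error $\mu/2$. If $\mu\ge1$, independent uniform labels already achieve this, so assume $\mu<1$. For $J\subseteq E(H)$ and $U\subseteq V(H)$, define
\[
W_H(J)=\sum_{\substack{\mathcal Q\text{ compatible}\\ \ends(\mathcal Q)\subseteq J}}(-1)^{|\mathcal Q|}\rho^{|J\cup\core(\mathcal Q)|},\qquad
M_H(U)=\sum_{J:\ \partial J=U}(-1)^{\sum_{e\in J}\sigma_e}\,W_H(J).
\]

\begin{claim}[Positivity]\label{claim:pos}
If $H$ has at most $24\ell r$ vertices, then there is a nonnegative measure on labelings of $H$ under which each $\chi_U$ has integral $M_H(U)$.
\end{claim}
\begin{proof}
For $e=uv$ let $\xi_e=(-1)^{Y_u+Y_v+\sigma_e}$. We must show that $\sum_UM_H(U)\chi_U(Y)\ge0$. Summing over $J$ for each fixed $\mathcal Q$ rewrites this quantity as
\[
\sum_{\mathcal Q\text{ compatible}}\ \prod_{e\in\ends(\mathcal Q)}\rho\xi_e\prod_{e\in\core(\mathcal Q)\setminus\ends(\mathcal Q)}\rho(1+\xi_e)\prod_{\text{other }e}(1+\rho\xi_e).
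\]
Divide by the term $\mathcal Q=\emptyset$, which is positive. An end now contributes a factor of absolute value at most $1/\mu$. Any other core edge contributes $0$ or $2\rho/(1+\rho)\le e^{-\mu/2}$.

A compatible set of $j$ probes has at most $2j$ ends and at least $jL/2$ core edges. So its term is at most $(3\mu^{-2}e^{-\mu L/4})^j\le(2N)^{-j}$ in absolute value. By the girth bound, a probe is determined by its first and last vertex, so there are at most $N$ probes. The nonempty sets $\mathcal Q$ therefore contribute at most $(1+1/(2N))^N-1<1$ in absolute value.
\end{proof}

Next we compare different subgraphs by peeling off long paths, as in~\cite{ABLT,CMM}.

\begin{claim}[Peeling]\label{claim:peel}
Let $H_0\subseteq H$ and $U\subseteq V(H_0)$. There is a graph $H^*$ with $H_0\subseteq H^*\subseteq H$ and $M_{H^*}(U)=M_H(U)$, whose numbers $v$ of vertices and $e$ of edges outside $H_0$ satisfy $e-v\ge2\eta e$.
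\end{claim}
\begin{proof}
Call a vertex \emph{new} if it lies outside $H_0$. We use two operations.

The first deletes a new vertex of degree at most $1$. No $J$ with $\partial J=U$ uses its edge. A probe that uses this edge has it as an end. So $M_H(U)$ does not change.

The second deletes the interior of a \emph{thread}, which is a path $u_0,\dots,u_\ell$ whose interior vertices are new and have degree $2$. A set $J$ with $\partial J=U$ contains all edges of the thread or none.
\begin{itemize}\itemsep0pt
\item Suppose it contains none. Probes are shorter than the thread, so a probe that uses an edge of the thread has an end on it. Hence the deletion does not change $W_H(J)$.
\item Suppose it contains all. By Lemma~\ref{lem:mark}, some probe $P$ runs forward along the thread with center $u_i$, where $4\omega\le i\le5\omega$. Any probe whose core shares a directed edge with the core of $P$ also runs forward inside the thread. Its center is less than $L$ away from $u_i$, so it equals $P$. Adding or removing $P$ thus preserves compatibility, the condition $\ends(\mathcal Q)\subseteq J$, and the set $J\cup\core(\mathcal Q)$. It flips the sign, so $W_H(J)=0$.
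\end{itemize}
So this operation also preserves $M_H(U)$.

Let $H^*$ be a graph reached when neither operation applies. Its $e$ edges outside $H_0$ split into maximal paths whose interior vertices are new and have degree $2$. Each has fewer than $\ell$ edges, and by the girth bound none closes into a cycle. Suppose there are $a$ such paths and $a_3$ new vertices of degree $3$. Then $3a_3\le2a$, and $e-v=a-a_3\ge a/3\ge e/(3\ell)=2\eta e$.
\end{proof}

For $|A|\le2r$, let $\cl(A)$ maximize
\[
\Phi(H)=|E(H)|-(1+\eta)|V(H)|
\]
over subgraphs that contain $A$ and have at most $m^{1/4}$ vertices. The edgeless graph on $A$ is a candidate, and Lemma~\ref{lem:graph}(b) gives $\Phi(H)\le-\eta|V(H)|/2$. So $\cl(A)$ has at most $4|A|/\eta=24\ell|A|$ vertices. In particular, all unions of closures below have fewer than $m^{1/4}$ vertices.

\emph{Consistency.} Let $H\supseteq\cl(U)$ have at most $m^{1/4}$ vertices, and apply Claim~\ref{claim:peel} with $H_0=\cl(U)$. Maximality of $\Phi$ gives $e-v\le\eta v\le\eta e$. Together with $e-v\ge2\eta e$, this forces $e=v=0$. Hence
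\begin{equation}\label{eq:cons}
M_H(U)=M_{\cl(U)}(U).
\end{equation}
For $|A|\le r$, take the measure of Claim~\ref{claim:pos} on $\cl(A)$ and restrict it to $A$. The peeling argument also reduces $\cl(A)\cup\cl(U)$ to $\cl(A)$ for each $U\subseteq A$. So by~\eqref{eq:cons}, the moment of this measure at $U$ is $M_{\cl(U)}(U)$, which does not depend on $A$. For $U=\emptyset$ the closure is empty and the moment is $1$. We thus have a pseudo-distribution of degree $r$.

\emph{Error.} A single edge has $\Phi=-1-2\eta$. By Lemma~\ref{lem:graph}(b), no candidate subgraph with at least three vertices has a larger value. So we may take the closure of an edge $e$ to be $e$ itself. This gives $\pE\xi_e=\rho$, and $e$ is violated with probability $\mu/2$.

\emph{Sparsity.} Suppose $\pE\chi_U\ne0$, and let $S=U\setminus K$ have size $s$. Let $H_0$ be $\cl(K)$ with the vertices of $S$ added. Apply Claim~\ref{claim:peel} to $H=H_0\cup\cl(U)$. By~\eqref{eq:cons}, $M_{H^*}(U)\ne0$, so $H^*$ contains an edge set $J$ with $\partial J=U$. Maximality of $\cl(K)$ gives $e\le(1+\eta)(v+s)$. Hence $2\eta e\le e-v\le\eta e+2s$, that is, $e\le12\ell s$.

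The set $J$ contains edge-disjoint paths that pair up the vertices of $U$. Follow the path of each vertex of $S$ until it first meets $\cl(K)$ or ends at another vertex of $S$. These walks use only edges outside $H_0$. So for some $j\leq s/2$, the set $S$ is determined by $j$ walks with arbitrary starting points and $s-2j$ walks starting in $\cl(K)$, of total length at most $12\ell s$. Encode the walks with three letters for steps and one for stopping. Since $\cl(K)$ has at most $\sqrt m$ vertices, the number of possible sets $S$ is at most $(s+1)m^{s/2}4^{13\ell s}\le m^{2s/3}$.

This completes the proof of Theorem~\ref{thm:local}.

\section{A Subexponential LP that Matches the SDP}\label{sec:upper}

\subsection{Writing the LP}

We use the level variables of~\cite{CC}. In an integral solution, $x^t_{ij}=1$ exactly when $i$ and $j$ lie in different maximal clusters of size at most $t$. Set $x^0_{ij}=1$ for $i\ne j$. The objective is $\sum_{t=0}^{n-1}\sum_{ij}w_{ij}x^t_{ij}$. For each $t\geq1$ we require that $x^t$ be a $[0,1]$-valued pseudometric, that $x^t\le x^{t-1}$, and that $\sum_jx^t_{ij}\ge n-t$ for all $i$. In place of the semidefinite constraint we impose
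\begin{equation}\label{eq:localpsd}
\sum_{i,j=1}^r\theta_i\theta_j\,(1-x^t_{u_iu_j})\ge0\qquad\text{for all points }u_1,\dots,u_r\text{ and all }\theta\in\{\pm1\}^r .
\end{equation}
For a tree, the left side is a sum of squares, one for each cluster. So this is a relaxation, and it has $n^{O(r)}$ inequalities.

\subsection{Analysis of the gap}

Fix a feasible solution. For a set $A$ of $a\ge2$ points, let $LP_A(t)=\sum_{ij\subseteq A}w_{ij}x^t_{ij}$. Let $h(A)=\min_{0<|S|\le a/2}w(S,A\setminus S)/|S|$ be the edge expansion of $A$.

\begin{claim}\label{claim:exp}
$h(A)\le\alpha\cdot LP_A(\lfloor a/2\rfloor)/a$, where $\alpha=O(\log^{3/2}n/\log r)$.
\end{claim}
\begin{proof}
Write $x=x^{\lfloor a/2\rfloor}$, and assume $h(A)>0$. Let $P$ be the transition matrix of an expander flow on $A$ (Appendix~\ref{app:prelim}), and let $u_0,u_1,\dots$ be its stationary walk. By the triangle inequality along the flow paths,
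\[
\E\,x_{u_0u_1}\le O(\sqrt{\log n})\cdot\frac{LP_A(\lfloor a/2\rfloor)}{a\,h(A)}.
\]
It remains to show that $\E\,x_{u_0u_1}=\Omega(\log r/\log n)$. We use an approximate Cauchy--Schwarz inequality, in the spirit of~\cite{OS,KL}.

For signed measures on $A$, define $\langle\zeta,\zeta'\rangle=\sum_{u,v}\zeta(u)\zeta'(v)(1-x_{uv})$. Draw $r$ independent points from $|\zeta|/\|\zeta\|_1$, give them the signs of $\zeta$, and average~\eqref{eq:localpsd}. This gives
\[
\langle\zeta,\zeta\rangle\ge-\|\zeta\|_1^2/(r-1).
\]

Let $\upsilon$ be the uniform measure on $A$. The spreading constraint gives $\langle\upsilon,\upsilon\rangle\le1/2$. Put $c_j=\E(1-x_{u_0u_j})-\langle\upsilon,\upsilon\rangle$ and $\psi_j=c_j/c_0$. Then $c_0\ge1/2$ and $|\psi_j|\le1$. Apply the last inequality to
$\zeta=(P^j(u,\cdot)-\upsilon)-\psi_j(\one_u-\upsilon)$, which has $\|\zeta\|_1\le4$. By reversibility, the average of $\langle\zeta,\zeta\rangle$ over $u$ is $c_0(\psi_{2j}-\psi_j^2)$. So
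\[
\psi_{2j}\ge\psi_j^2-64/r .
\]

The walk has constant spectral gap, so $\psi_T\le1/n$ for some power of two $T=\Theta(\log n)$. Let $\lambda=(\ln r)/(4T)$, and suppose $\psi_1\ge e^{-\lambda/2}$. By induction, $\psi_j\ge e^{-\lambda(j-1/2)}$ for all powers of two $j\le T$. The inductive step uses $r\ge\log^2n$ and
\[
e^{-\lambda(2j-1)}-e^{-\lambda(2j-1/2)}\ge r^{-1/4}\lambda/2\ge64/r\qquad(2j\le T).
\]
Then $\psi_T\ge r^{-1/4}>1/n$, a contradiction. Therefore $\E\,x_{u_0u_1}=c_0(1-\psi_1)=\Omega(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the charging argument of~\cite{CC}. Split each cluster $A$ recursively along a cut that attains $h(A)$, and let $s$ be the size of the smaller side. By Claim~\ref{claim:exp} and monotonicity in $t$, this split costs
\[
a\,s\,h(A)\le\alpha\sum_{j=a-s+1}^aLP_A(\lfloor j/2\rfloor).
\]
For fixed $j$, the clusters with $a-s<j\le a$ are the minimal clusters of size at least $j$, so they are disjoint. Each level $\lfloor j/2\rfloor$ occurs for at most two values of $j$. The tree therefore costs at most $2\alpha$ times the objective value.
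\end{proof}

\section{Conclusion and Further Research}\label{sec:conclusion}

The best gap of a polynomial-size relaxation of bounded width for Dasgupta's cost is $\Theta(\log n)$. Reaching $O(\sqrt{\log n})$ takes either wide constraints, as in the SDP, or far more than quasi-polynomially many narrow ones.

Our bounds do not meet at larger sizes. The smallest LP with gap $O(\sqrt{\log n})$ has size between $\exp(2^{\Omega(\sqrt{\log n}/\log^*n)})$ and $\exp(n^\delta)$, and we do not know which end is closer. The factor $\log^*n$ comes only from Lemma~\ref{lem:mark} and may be removable.

Our lower bounds concern relaxations whose feasible region does not depend on the instance. They are not hardness results for general algorithms. They also say nothing about SDPs with large blocks, which solve our instances within a constant factor. Whether some polynomial-size SDP for hierarchical clustering has gap $o(\sqrt{\log n})$ remains open.

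\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ABLT} S. Arora, B. Bollob\'as, L. Lov\'asz, I. Tourlakis. Proving integrality gaps without knowing the linear program. \emph{Theory of Computing}, 2006.
\bibitem{ARV} S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM}, 2009.
\bibitem{Bol} B. Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 1988.
\bibitem{BPR} G. Braun, S. Pokutta, A. Roy. Strong reductions for extended formulations. arXiv:1512.04932.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. FOCS 2013.
\bibitem{CC} M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA 2017; arXiv:1609.09548.
\bibitem{CMM} M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali--Adams relaxations. STOC 2009.
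\bibitem{CKMM} V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. \emph{J. ACM}, 2019.
\bibitem{CV} R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 1986.
\bibitem{Das} S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.
\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. STOC 2015.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
\bibitem{HST} S. Hopkins, T. Schramm, L. Trevisan. Subexponential LPs approximate Max-Cut. FOCS 2020.
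\bibitem{KT} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 2002.
\bibitem{KL} P. K. Kothari, A. D. Lin. An approximate Cauchy--Schwarz inequality and improved bounds for Sherali--Adams refutation of semirandom CSPs. arXiv:2608.18048.
\bibitem{KMR} P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC 2017.
\bibitem{LR} T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 1999.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OS} R. O'Donnell, T. Schramm. Sherali--Adams strikes back. CCC 2019.
\bibitem{OAI} OpenAI. Constant-factor hardness of uniform sparsest cut; and Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprints, github.com/openai/math, September 2026.
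\bibitem{RR} S. Rao, A. Richa. New approximation techniques for some linear ordering problems. \emph{SIAM J. Comput.}, 2004.
\bibitem{RP} A. Roy, S. Pokutta. Hierarchical clustering via spreading metrics. NIPS 2016; arXiv:1610.09269.
\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:prelim}

\textsc{Problems.} \MLA\ asks for a bijection $o$ from the points to $[n]$ that minimizes $\sum w_{ij}|o(i)-o(j)|$. \USC\ minimizes $w(S,\bar S)/(|S||\bar S|)$. \MB\ minimizes $w(S,\bar S)$ subject to $|S|=n/2$.

\smallskip
\textsc{Hypercontractivity}~\cite[Chapter 10]{OD}. Let $h:\Gamma^m\to\mathbb R$ be a combination of characters $\chi_\gamma$ with $|\gamma|\le j$, where $|\Gamma|=q$. Then $\|h\|_p\le(pq)^{j/2}\|h\|_2$ for all $p\ge2$.

\smallskip
\textsc{Random cubic graphs}~\cite{Bol}. In the configuration model, a random cubic graph is simple with probability bounded away from zero. Given that it is simple, it has edge expansion $\Omega(1)$ with probability $1-o(1)$. By Cheeger's inequality it then has spectral gap $\Omega(1)$.

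\smallskip
\textsc{Symmetry breaking}~\cite{CV}. On a directed cycle whose nodes have distinct names from $[m]$, a maximal independent set can be chosen by a deterministic rule in which each node reads only the names within distance $O(\log^*m)$.

\smallskip
\textsc{Expander flows}~\cite{ARV}. Consider a weighted graph with at most $n$ vertices and edge expansion $h$. There are a symmetric stochastic matrix $P$, with nonnegative eigenvalues and spectral gap $\Omega(1)$, and a number $d=\Omega(h/\sqrt{\log n})$, such that the demands $d\cdot P(u,v)$ can be routed simultaneously within the edge weights. The theorem in~\cite{ARV} gives constant conductance. This form follows by making the walk lazy and applying Cheeger's inequality.

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Draw $G$ from the configuration model. For $v\le m^{1/4}$ let $j=\lfloor(1+\eta/4)v\rfloor+1$. We may assume $j\le3v/2$. The expected number of subgraphs with $v$ vertices and $j$ edges is at most
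\[
\binom mv\,8^v\,(3v)^j\,(2m)^{-j}\le33^v\Big(\frac{3v}{2m}\Big)^{j-v}\le\big(33\,m^{-\eta/8}\big)^v .
\]
The sum over $v$ tends to zero with $c_0$. For small $c_0$, the expected number of cycles of length at most $8/\eta=48\ell$ is at most $3^{48\ell}\le m^{1/3}$. So we can fix a simple cubic graph $G$ with Laplacian gap $\lambda=\Omega(1)$, with none of the subgraphs above, and with at most $\sqrt m$ such cycles.

Delete one edge from each of these cycles to get $G'$. Forests satisfy (b). Any other subgraph of $G'$ has $v>8/\eta$, and then $(1+\eta/4)v\le(1+\eta/2)(v-1)$. This proves (b).

Choose $\tau$ uniformly at random. For a nontrivial character $\chi$ of $\Gamma$, the signs $\chi(\tau_e)$ are independent and uniform. Consider the equations $z_u=\chi(\tau_{uv})z_v$. The probability that some $z\in\{\pm1\}^V$ violates at most $|E|/20$ of them is at most $2^m2^{-(1-H(1/20))3m/2}\le2^{-m/20}$, where $H$ is the binary entropy. Fix a $\tau$ for which this happens for no $\chi$.

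The Laplacian of the lift is the direct sum, over all characters $\chi$, of the forms
\[
Q_\chi(f)=\sum_{uv\in E}(f_u-\chi(\tau_{uv})f_v)^2.
\]
The trivial character gives the Laplacian of $G$. For nontrivial $\chi$, let $g=a\cdot\mathrm{sign}(f)$, where $a$ is the mean of $|f|$ and $\mathrm{sign}(0)=1$. In the Euclidean norm,
\[
\lambda\|f-g\|^2\le\sum_{uv\in E}(|f_u|-|f_v|)^2\le Q_\chi(f),\qquad
0.3\,\|g\|^2\le Q_\chi(g)\le2Q_\chi(f)+12\|f-g\|^2 .
\]
Hence $\|f\|^2=O(Q_\chi(f))$. So the lift has spectral gap $\Omega(1)$, which implies (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
Extend the sequence to a cyclic ordering of $V$, and start with every position marked. Suppose that all gaps between consecutive marks lie in $[g,2g]$. Keep a maximal independent set of the cycle of marks, chosen by the rule of~\cite{CV}. The gaps now lie in $[2g,6g]$. Put a new mark at the midpoint, rounded down, of each gap longer than $4g$. The gaps now lie in $[2g,4g]$.

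This phase reads $O(g\log^*m)$ positions in each direction. After $\log L$ phases, the gaps lie in $[L,2L]$, and each mark depends only on a window of radius $\omega=O(L\log^*m)$. We may assume $\omega\ge2L$. Take $L$ to be the largest power of two for which $\omega\le\ell/10$.
\end{proof}

\end{document}
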